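\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\RBM}{RBM}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\res}{res}

\title{\bf Inclusions between Discrete Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

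\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when one discrete restricted Boltzmann machine contains another, assuming that the visible layer is at least quadratically larger than the hidden layer of the containing model.
Inclusion holds precisely when the hidden units of one model can be packed into those of the other, where the sizes of units sharing a bin multiply.
The criterion is the same for the models, their closures, and their complex algebraic varieties.
It follows that distinct hidden layers with equal parameter counts give incomparable models, that deciding inclusion is NP-complete, and that a general $N\times N$ matrix of rank three is not a limit of Hadamard products of $\sqrt N/12$ or fewer matrices of rank two.
We also prove the criterion for the tropical models, given polynomially many visible units.
\end{abstract}

\section{Introduction}

A discrete restricted Boltzmann machine (RBM) is a bipartite graphical model whose visible and hidden units take values in arbitrary finite sets \citep{MMdiscrete}.
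Its hidden layer is specified by a list of integers, the numbers of states of the hidden units.
The list $(k)$ gives a na\"ive Bayes model and the list $(2,\ldots,2)$ gives an ordinary RBM.
Between these extremes there is one model for each partition of the parameter budget, and it is natural to ask how they compare.
\emph{When can one hidden layer represent everything that another one can?}

Two operations visibly enlarge a model.
We can add states or units, and we can merge two units with $r$ and $r'$ states into one unit with $rr'$ states.
Small visible layers admit further inclusions.
For instance, on three bits a ternary hidden unit is equivalent to two binary ones \citep{SM}.
We show that on large visible layers there are no further inclusions, even if we allow limits and complex parameters.
Thus a hidden unit cannot be divided among several units, and unused capacity in different units cannot be pooled.
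Comparing two models becomes a bin packing problem.

The closest earlier work is by \citet{MMwhen}, who compare the two extreme lists by counting modes.
They estimate the smallest na\"ive Bayes model containing a binary RBM, and they show that a binary RBM need not contain the na\"ive Bayes model with the same number of parameters.
For general lists, the associated varieties have been studied with regard to dimension and generic Hadamard rank \citep{FOW,AMO}, finiteness of Hadamard ranks \citep{ABO}, and identifiability for a fixed list \citep{OV}.
Lower bounds for representing particular functions have been obtained under restrictions on the weights \citep{Martens,RD}.
To our knowledge, the inclusion order on general hidden layers has not been considered before.
An analogous appearance of bin packing, in the comparison of hybrid quantum memories, is described by \citet{Kuperberg}.

\medskip

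Section~\ref{sec:prelim} fixes notation and recalls the known inclusions.
Section~\ref{sec:packing} states the classification (Theorem~\ref{thm:main}) and derives its consequences (Corollaries~\ref{cor:antichain}, \ref{cor:matrix}, and~\ref{cor:np}).
Section~\ref{sec:generic} extracts a packing from a single sufficiently generic identity (Lemma~\ref{lem:pair}).
Section~\ref{sec:limits} finds such an identity in a limit of Hadamard products (Proposition~\ref{prop:matrix}) and completes the proof.
Section~\ref{sec:tropical} classifies the inclusions between tropical models by a separate, polyhedral argument (Theorem~\ref{thm:tropical}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Discrete restricted Boltzmann machines}

All units have at least two states.
The visible state space is $\X=\X_1\times\cdots\times\X_n$, with $\X_\nu=\{0,1,\ldots,|\X_\nu|-1\}$, and we put $d_\X=1+\sum_\nu(|\X_\nu|-1)$.
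We compare two hidden state spaces
\[
\Y=[r_1]\times\cdots\times[r_m],\qquad \Z=[s_1]\times\cdots\times[s_l],
\]
which we also denote by their lists of sizes. Throughout,
\[
R=r_1+\cdots+r_m,\qquad S=s_1+\cdots+s_l .
\]
The numbers $d_\Y$ and $d_\Z$ are defined like $d_\X$, so that $d_\Z\le S<2d_\Z$.

Let $\M_{\X,k}$ be the set of mixtures of $k$ strictly positive product distributions on $\X$, and let $\circ$ be the entrywise (Hadamard) product followed by normalization.
By \citet{MMdiscrete}, the discrete RBM model is
\begin{equation}\label{eq:rbm}
\RBM_{\X,\Y}=\M_{\X,r_1}\circ\cdots\circ\M_{\X,r_m},
\end{equation}
and it has $d_\X d_\Y-1$ natural parameters.
Its closure in the probability simplex is denoted by $\overline{\RBM}_{\X,\Y}$.
Let $\V_{\X,\Y}\subseteq\C^\X$ be the closure of the set of entrywise products of $m$ complex tensors of ranks at most $r_1,\ldots,r_m$.
Since the positive parameters are Zariski dense among the complex ones, this irreducible variety is the Zariski closure of the cone over $\RBM_{\X,\Y}$.

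\subsection{Known inclusions}

Write $\RBM_{n,m}$ and $\M_{n,k}$ for the binary RBM and the na\"ive Bayes model on $\{0,1\}^n$.
When the containing model has a single hidden unit, merging is known to be optimal in a wide range:

\begin{theorem}[\citet{MMwhen}]
If $4\lceil m/3\rceil\le n$, then $\overline{\RBM}_{n,m}\subseteq\overline{\M}_{n,k}$ if and only if $k\ge 2^m$.
\end{theorem}

The next two results give inclusions that do not come from merging.

\begin{theorem}[\citet{SM}]
The models $\RBM_{3,2}$ and $\M_{3,3}$ have the same closure.
\end{theorem}

\begin{theorem}[\citet{MMdiscrete}]\label{thm:universal}
If $d_\Z\ge|\X|/\max_\nu|\X_\nu|$, then $\overline{\RBM}_{\X,\Z}$ is the entire probability simplex.
\end{theorem}

\subsection{Transcendence degrees and limits}\label{sec:fields}

Let $K\subseteq K'$ be subfields of $\C$.
A finite tuple of complex numbers is \emph{generic} over $K$ if its entries are algebraically independent over $K$.
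Two tuples $\alpha,\beta$ are \emph{independent} over $K$ if
$\td(K(\alpha,\beta)/K)=\td(K(\alpha)/K)+\td(K(\beta)/K)$.
Neither notion changes when $K$ is replaced by its algebraic closure.
We use two consequences of the additivity of transcendence degree.

\begin{itemize}
\item[(F1)] If $(\alpha_1,\ldots,\alpha_t)$ is generic over $K$, then at most $\td(K'/K)$ of the tuples $\alpha_a$ fail to be generic over $K'$.
Indeed, each failure lowers the total transcendence degree by at least one.
\item[(F2)] If $A\subseteq\C$ is a field with $\td(AK'/K')=\td(AK/K)<\infty$, then every tuple from $A$ is independent over $K$ of every tuple from $K'$.
Indeed, each transcendence basis of $AK/K$ is also one of $AK'/K'$.
\end{itemize}

Limits are described by Laurent series.
For $0\ne f\in\C((\eps))$, let $\ord f$ be the lowest exponent occurring in $f$ and let $\lc f$ be its coefficient. We put $\ord 0=\infty$.
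The following fact is standard in the theory of border rank \citep[see][Chapter~20]{BCS}.

\begin{lemma}\label{lem:curve}
If $p$ lies in the closure of the image of a polynomial map $\varphi\colon\C^N\to\C^M$, then $\varphi(\theta)=p+O(\eps)$ for some $\theta\in\C((\eps))^N$.
\end{lemma}

Let $F$ be a subfield of $\C((\eps))$ containing $\eps$, but not necessarily containing $\C$.
Its residue field $\res F=\{f(0)\colon f\in F,\ \ord f\ge0\}$ is a subfield of $\C$ which contains $\lc f$ for all $0\neq f\in F$.
We have $\res\Q(\eps)=\Q$, and for $F\subseteq F'$,
\begin{equation}\label{eq:res}
\td(\res F'/\res F)\le\td(F'/F).
\end{equation}
To see this, take a non-trivial polynomial relation over $F$ among elements of $F'$ of non-negative order.
Multiply it by a power of $\eps$ so that the least order of a coefficient is zero, and set $\eps=0$.
The result is a non-trivial relation over $\res F$ among the residues.

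\section{Packings of hidden layers}\label{sec:packing}

\begin{definition}
The layer $\Y$ \emph{packs into} $\Z$, written $\Y\preceq\Z$, if $[m]$ is a disjoint union of possibly empty sets $J_1,\ldots,J_l$ with
\[
\prod_{j\in J_i}r_j\le s_i\quad\text{for all } i\in[l].
\]
\end{definition}

We measure the visible layer by its \emph{width}
\[
w(\X)=\max_{I\subseteq[n]}\min\{d_{\X_I},d_{\X_{[n]\setminus I}}\},\qquad\text{where } \X_I=\prod_{\nu\in I}\X_\nu .
\]
The width of $\{0,1\}^n$ is $\lfloor n/2\rfloor+1$, and the width of $\X_1\times\X_2$ is $\min\{|\X_1|,|\X_2|\}$.

\begin{theorem}\label{thm:main}
If $w(\X)\ge 36S^2$, then the following are equivalent for every $\Y$:
\begin{enumerate}
\item[(i)] $\Y\preceq\Z$;
\item[(ii)] $\RBM_{\X,\Y}\subseteq\RBM_{\X,\Z}$;
\item[(iii)] $\overline{\RBM}_{\X,\Y}\subseteq\overline{\RBM}_{\X,\Z}$;
\item[(iv)] $\V_{\X,\Y}\subseteq\V_{\X,\Z}$.
\end{enumerate}
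When they fail, Lebesgue almost every choice of parameters of $\RBM_{\X,\Y}$ gives a distribution outside of $\overline{\RBM}_{\X,\Z}$.
\end{theorem}

Some hypothesis on the width is needed.
For two visible units and $w(\X)\le d_\Z$, Theorem~\ref{thm:universal} shows that (iii) holds for all $\Y$.
Hence the smallest width that guarantees the equivalence lies between $d_\Z$ and $144\,d_\Z^2$.

\begin{example}
The layer $(3,3)$ has larger units, more joint states, and more parameters than $(2,2,2)$.
Still, for $w(\X)\ge1296$ it fails to approximate almost every distribution of the latter arbitrarily well.
For large width, the model of $(2,2,3,3)$ is contained in those of $(6,6)$ and $(4,9)$, but not in that of $(5,8)$.
For $n\ge288m^2$, the largest na\"ive Bayes model contained in $\overline{\RBM}_{n,m}$ is $\M_{n,2}$.
\end{example}

The proof of the theorem occupies Sections~\ref{sec:generic} and~\ref{sec:limits}.
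We first discuss three consequences.

\subsection*{Models with a given number of parameters}

No hidden layer can be replaced by a different one without adding parameters.

\begin{corollary}\label{cor:antichain}
Let $w(\X)\ge36S^2$ and $d_\Z\le d_\Y$.
Unless the lists $\Y$ and $\Z$ agree up to order, almost every choice of parameters of $\RBM_{\X,\Y}$ gives a distribution outside of $\overline{\RBM}_{\X,\Z}$.
\end{corollary}
\begin{proof}
A packing satisfies $s_i-1\ge\prod_{j\in J_i}r_j-1\ge\sum_{j\in J_i}(r_j-1)$.
Equality holds throughout only if $J_i=\{j\}$ and $r_j=s_i$.
Summing over $i$ gives $d_\Z>d_\Y$ unless the lists agree.
\end{proof}

\subsection*{Hadamard decompositions of matrices}

For two visible units we obtain a lower bound on the border Hadamard rank, in the sense of \citet{ABO}, of matrices of small rank.
A comparison of parameter counts only excludes $l=1$ here.

\begin{corollary}\label{cor:matrix}
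Let $r\ge2$. If a general complex $N\times N$ matrix of rank $r+1$ is a limit of entrywise products of $l$ matrices of rank at most $r$, then $l>\sqrt N/(6r)$.
\end{corollary}
\begin{proof}
The layer $(r+1)$ does not pack into $(r,\ldots,r)$, for which $S=lr$.
\end{proof}

\subsection*{Complexity}

\begin{corollary}\label{cor:np}
Given $\Y$ and $\Z$ in unary notation, it is NP-complete to decide whether $\RBM_{\X,\Y}\subseteq\RBM_{\X,\Z}$ for $\X=\{0,1\}^{72S^2}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} the question is whether $\Y\preceq\Z$, which is in NP.
We reduce from the strongly NP-complete problem 3-Partition \citep{GJ}: given positive integers $a_1,\ldots,a_{3l}\le B$ with sum $lB$, can they be divided into triples with sum $B$?
Put $M=4B^2$, $r_j=M+a_j$, and $s_1=\cdots=s_l=M^3+M^2(B+1)-1$.
A product of four of the $r_j$ exceeds $M^4>s_i$, so every bin of a packing holds exactly three units.
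A product of three equals $M^3+M^2(a_j+a_{j'}+a_{j''})+\rho$, with $0<\rho\le3MB^2+B^3<M^2$.
It is at most $s_i$ if and only if $a_j+a_{j'}+a_{j''}\le B$.
Since the total is $lB$, the packings are exactly the required divisions into triples.
\end{proof}

\section{Generic factorizations}\label{sec:generic}

Write $u\in\C^R$ as $(u^1,\ldots,u^m)$ with $u^j\in\C^{r_j}$, and $\xi\in\C^S$ as $(\xi^1,\ldots,\xi^l)$ with $\xi^i\in\C^{s_i}$.
Using the bilinear pairing $\langle a,b\rangle=a^\top b$, define
\[
P(u,v)=\prod_{j\in[m]}\langle u^j,v^j\rangle,\qquad Q(\xi,\eta)=\prod_{i\in[l]}\langle\xi^i,\eta^i\rangle .
\]
The entrywise products of matrices of ranks at most $r_1,\ldots,r_m$ are the matrices of the form $(P(u_a,v_b))_{a,b}$, and similarly for $Q$.

Suppose that $P(u,v)=Q(\xi(u),\eta(v))$.
The factors of $Q$ need not be products of factors of $P$, as the identity $u-v=(\sqrt u-\sqrt v)(\sqrt u+\sqrt v)$ illustrates.
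Locally, however, they have the same zeros as such products, and the zeros suffice to bound their ranks.
Let
\[
\mathcal N=\{(u,v)\in\C^R\times\C^R\colon u^j\ne0,\ v^j\ne0,\ \langle u^j,v^j\rangle=0\text{ for all } j\in[m]\}.
\]

\begin{lemma}\label{lem:local}
Let $(u_0,v_0)\in\mathcal N$.
If $P(u,v)=Q(\xi(u),\eta(v))$ for holomorphic maps $\xi$ and $\eta$ defined near $u_0$ and $v_0$, then $\Y\preceq\Z$.
\end{lemma}
\begin{proof}
The functions $\ell_j=\langle u^j,v^j\rangle$ vanish at $(u_0,v_0)$ and have linearly independent differentials there.
Hence they are pairwise non-associate primes in the ring of holomorphic germs at this point, which is a unique factorization domain.
Put $G_i(u,v)=\langle\xi^i(u),\eta^i(v)\rangle$.
From $\prod_iG_i=\prod_j\ell_j$ we obtain a decomposition $[m]=J_1\sqcup\cdots\sqcup J_l$ such that, near $(u_0,v_0)$, each $G_i$ is the product of $\prod_{j\in J_i}\ell_j$ and a function without zeros.

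Fix $i$ with $J_i\neq\emptyset$.
For each $j\in J_i$ choose a basis $e_1,\ldots,e_{r_j}$ of $\C^{r_j}$, with dual basis $e_1^*,\ldots,e_{r_j}^*$, such that $u_0^j=e_1$ and $v_0^j=e_{r_j}^*$.
For a small $\tau>0$ and $y\in\prod_{j\in J_i}[r_j]$, define points $u(y)$ and $v(y)$ by
\[
u(y)^j=e_1+\tau e_{y_j},\qquad v(y)^j=e_{r_j}^*+\tau e_{y_j}^*\qquad\text{for } j\in J_i,
\]
keeping the other blocks of $u_0$ and $v_0$. Then
\[
\ell_j(u(y),v(y'))=\tau\,\delta_{y'_j,1}+\tau\,\delta_{y_j,r_j}+\tau^2\,\delta_{y_j,y'_j}.
\]
This is zero when $y_j<y'_j$ and positive when $y_j=y'_j$.
In the lexicographic order, the matrix $\big(G_i(u(y),v(y'))\big)_{y,y'}$ is therefore triangular with non-zero diagonal entries.
Its rank is $\prod_{j\in J_i}r_j$, and by the definition of $G_i$ this rank is at most $s_i$.
\end{proof}

An identity of functions, as required in this lemma, can be recovered from one identity of numbers.

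\begin{lemma}\label{lem:pair}
Let $K$ be a subfield of $\C$, and let $u,v\in\C^R$ and $\xi,\eta\in\C^S$ satisfy $P(u,v)=Q(\xi,\eta)$.
If $u$ and $v$ are each generic over $K$, and $(u,\xi)$ and $(v,\eta)$ are independent over $K$, then $\Y\preceq\Z$.
\end{lemma}
\begin{proof}
We may assume that $K$ is algebraically closed.
Let $U$ and $V$ be the smallest subvarieties of $\C^{R+S}$ defined over $K$ that contain $(u,\xi)$ and $(v,\eta)$, respectively.
Then $U$, $V$, and $U\times V$ are irreducible.
By independence, $\dim(U\times V)$ equals the transcendence degree of $(u,\xi,v,\eta)$ over $K$.
Thus no proper subvariety of $U\times V$ defined over $K$ contains this point, and $P=Q$ holds on all of $U\times V$.

The projections $U\to\C^R$ and $V\to\C^R$ are dominant, because $u$ and $v$ are generic.
By generic smoothness they have local holomorphic sections near all points of some non-empty Zariski open sets $U^\circ,V^\circ\subseteq\C^R$.
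The set $\mathcal N$ is irreducible, being an orbit of the connected group $\prod_j\mathrm{GL}(r_j,\C)$.
Its two projections to $\C^R$ have dense images, since all $r_j\ge2$.
Hence $\mathcal N$ meets $U^\circ\times V^\circ$, and Lemma~\ref{lem:local} applies at a point of the intersection.
\end{proof}

\section{Limits of Hadamard products}\label{sec:limits}

We now look for a matrix entry to which Lemma~\ref{lem:pair} applies.
There are two obstacles: the factors of a convergent product need not converge, and the parameters of different rows and columns can be algebraically dependent.

\subsection*{Leading coefficients}

Taking leading coefficients does not preserve rank.
The matrix $(\eps^a+\eps^b)_{a,b\in[t]}$ has rank at most two, whereas its matrix of leading coefficients $(1+\delta_{a,b})_{a,b}$ is invertible.
The next lemma will let us write most leading coefficients as short bilinear expressions, one entry at a time.

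Let $\xi,\eta_0,\ldots,\eta_T\in\C((\eps))^s$ be such that all $q_c=\langle\xi,\eta_c\rangle$ are non-zero.
Call an index $b$ \emph{expandable} if there is a set $H\subseteq\{0,\ldots,T\}\setminus\{b\}$ such that the vectors $\eta_c$, $c\in H$, are linearly independent over $\C((\eps))$ and
\begin{equation}\label{eq:expand}
\eta_b=\sum_{c\in H}\mu_c\eta_c,\qquad\text{with }\ord(\mu_cq_c)\ge\ord q_b\text{ for all } c\in H.
\end{equation}
In this case, pairing with $\xi$ gives an expression with at most $s$ terms,
\begin{equation}\label{eq:lc}
\lc q_b=\sum_{c\in H\colon\ord(\mu_cq_c)=\ord q_b}\lc(q_c)\lc(\mu_c).
\end{equation}

\begin{lemma}\label{lem:expand}
All but at most $s$ indices are expandable.
\end{lemma}
\begin{proof}
The vectors $\eta_c/q_c$ generate a torsion-free module over the discrete valuation ring $\C[[\eps]]$.
This module is free of rank at most $s$.
By Nakayama's lemma it has a basis of the form $\{\eta_c/q_c\colon c\in H\}$.
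For $b\notin H$, write $\eta_b/q_b=\sum_{c\in H}o_c\eta_c/q_c$ with $o_c\in\C[[\eps]]$, and take $\mu_c=o_cq_b/q_c$.
\end{proof}

\subsection*{Independent rows and columns}

To remove the dependencies we adjoin columns to the ground field until one more column reveals nothing new about a row.
This is an algebraic version of the conditioning argument used in correlation rounding \citep{RT}.
The use of algebraically independent parameters to prove lower bounds for structured matrices is familiar from \citet{SS} and \citet{Lokam}.

\begin{proposition}\label{prop:matrix}
Let $t\ge36S^2$, and let $u_1,\ldots,u_t,v_1,\ldots,v_t\in\C^R$ be jointly generic over $\Q$.
If the matrix $(P(u_a,v_b))_{a,b\in[t]}$ is a limit of entrywise products of $l$ complex matrices of ranks at most $s_1,\ldots,s_l$, then $\Y\preceq\Z$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:curve} there are $\xi_a,\eta_b\in\C((\eps))^S$ with $Q(\xi_a,\eta_b)=P(u_a,v_b)+O(\eps)$.
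Since $P(u_a,v_b)\neq0$, the series $q_i(a,b)=\langle\xi_a^i,\eta_b^i\rangle$ are non-zero and
\begin{equation}\label{eq:product}
P(u_a,v_b)=\prod_{i\in[l]}\lc q_i(a,b)\quad\text{for all } a,b\in[t].
\end{equation}

Let $T=4S$.
Choose a row $a\in[t]$, columns $c_1,\ldots,c_T,b_1,\ldots,b_T\in[t]$, and an index $e\in[T]$, all independently and uniformly at random.
Put $b=b_e$ and $F=\Q(\eps,\eta_{c_1},\ldots,\eta_{c_T})$.
Define subfields of $\C$ by
\[
A=\big(\res F(\xi_a)\big)(u_a),\qquad
B_g=\big(\res F(\eta_{b_g})\big)(v_{b_g}),\qquad
K_0=\res F,\qquad K_g=K_{g-1}B_g
\]
for $g\in[T]$.
Each $\xi_a$ and each $\eta_b$ has $S$ entries, so eq.~\eqref{eq:res} gives
\begin{equation}\label{eq:bounds}
\td(A/K_0)\le R+S,\qquad \td\big(K_g/\Q(v_{b_1},\ldots,v_{b_g})\big)\le TS+gS\le2TS
\end{equation}
for $0\le g\le T$. We consider four events.

\smallskip
\emph{(E1) There are tuples $\xi'\in A^S$ and $\eta'\in B_e^S$ with $P(u_a,v_b)=Q(\xi',\eta')$.}
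For each $i$, apply Lemma~\ref{lem:expand} to $\xi_a^i$ and the list $\eta_b^i,\eta_{c_1}^i,\ldots,\eta_{c_T}^i$.
Given $a$, the members of this list are independent and identically distributed.
By symmetry, the first position fails to be expandable with probability at most $s_i/(T+1)$.
Suppose that it is expandable for every $i$.
The coefficients $\mu_c$ in eq.~\eqref{eq:expand} are the unique solution of a linear system over $F(\eta_b)$, so their leading coefficients lie in $B_e$.
The series $q_i(a,c_g)$ lie in $F(\xi_a)$, so their leading coefficients lie in $A$.
After padding with zeros, eq.~\eqref{eq:lc} expresses $\lc q_i(a,b)$ as the pairing of a vector in $A^{s_i}$ with a vector in $B_e^{s_i}$.
Now (E1) follows from eq.~\eqref{eq:product}.
Hence (E1) fails with probability at most $S/(T+1)$.

\smallskip
\emph{(E2) The tuple $u_a$ is generic over $K_T$.}
The field $K_T$ does not depend on $a$, and $(u_1,\ldots,u_t)$ is generic over $\Q(v_{b_1},\ldots,v_{b_T})$.
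By (F1) and eq.~\eqref{eq:bounds}, this event fails with probability at most $2TS/t$.

\smallskip
\emph{(E3) The tuple $v_b$ is generic over $K_{e-1}$.}
Condition on $e$, on $c_1,\ldots,c_T$, and on $b_1,\ldots,b_{e-1}$.
Then $K_{e-1}$ is fixed and $b$ is uniform.
The tuples $v_{b'}$ with $b'\notin\{b_1,\ldots,b_{e-1}\}$ are jointly generic over $\Q(v_{b_1},\ldots,v_{b_{e-1}})$.
By (F1) and eq.~\eqref{eq:bounds}, this event fails with probability at most $(T+2TS)/t$.

\smallskip
\emph{(E4) The numbers $D_g=\td(AK_g/K_g)$ satisfy $D_{e-1}=D_e$.}
Neither the sequence $(D_g)$ nor the event (E2) depends on $e$.
When (E2) holds, we have $R+S\ge D_0\ge\cdots\ge D_T\ge R$, so the sequence drops at most $S$ times.
Hence the probability that (E2) holds and (E4) fails is at most $S/T$.

\smallskip
Since $S\ge2$, the probability that one of the four events fails is at most
\[
\frac S{T+1}+\frac ST+\frac{4TS+T}{t}<\frac12+\frac{16S^2+4S}{36S^2}\le1 .
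\]
Take an outcome in which they all hold.
By (E4) and (F2), the tuples $(u_a,\xi')$ and $(v_b,\eta')$ are independent over $K_{e-1}$.
By (E2) and (E3), both $u_a$ and $v_b$ are generic over $K_{e-1}$.
Lemma~\ref{lem:pair} now gives $\Y\preceq\Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expanding a product of two mixtures shows that $\M_{\X,r}\circ\M_{\X,r'}\subseteq\M_{\X,rr'}$.
Moreover, $\M_{\X,k}$ increases with $k$ and contains the uniform distribution.
By eq.~\eqref{eq:rbm}, (i) implies (ii).
Taking closures, (ii) implies (iii) and (iii) implies (iv).

Assume (iv). Let $t=36S^2$ and let $I$ attain the width of $\X$.
In each of $\X_I$ and $\X_{[n]\setminus I}$, select the zero state and $t-1$ states with exactly one non-zero entry.
These states index a $t\times t$ submatrix of any tensor in $\C^\X$, and the rank of the submatrix is at most the rank of the tensor.
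A function of the form $\prod_{\nu\in I}\gamma_\nu(x_\nu)$ can take arbitrary non-zero values on the selected states of $\X_I$, and likewise for $[n]\setminus I$.
Therefore a matrix $(P(u_a,v_b))_{a,b}$ with jointly generic $u_a,v_b$ occurs as this submatrix for some point of $\V_{\X,\Y}$.
That point belongs to $\V_{\X,\Z}$, so Proposition~\ref{prop:matrix} gives (i).

Finally, if (iv) fails, then some homogeneous polynomial vanishes on $\V_{\X,\Z}$ but not on $\RBM_{\X,\Y}$.
It defines a non-zero analytic function of the natural parameters of $\RBM_{\X,\Y}$, whose zero set has measure zero.
\end{proof}

\section{Tropical model}\label{sec:tropical}

The tropical model \citep{CMS,MMdiscrete} describes the logarithms of RBM distributions with large weights.

\begin{definition}
The tropical model $\T_{\X,\Z}$ consists of the functions
\[
x\mapsto\sum_{i\in[l]}\max_{h\in[s_i]}b_{i,h}(x),
\]
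where each $b_{i,h}\colon\X\to\mathbb R$ is a sum of functions of single visible variables.
\end{definition}

An inclusion of tropical models does not formally imply any of the inclusions in Theorem~\ref{thm:main}.
Nevertheless, the same criterion holds.

\begin{theorem}\label{thm:tropical}
There is an absolute constant $C$ such that, if $\X$ has $n\ge CS^7$ units, then $\T_{\X,\Y}\subseteq\T_{\X,\Z}$ if and only if $\Y\preceq\Z$.
\end{theorem}

For continuous inputs, the corresponding statement follows from the fact that every Minkowski summand of a product of simplices is a product of dilates of these simplices.
That fact is proved by following edge lengths around triangles and parallelograms, as in the classical theory of decomposable polytopes \citep[see][]{Shephard}.
Here the functions agree only on the vertices of a cube.
We show that the argument can still be carried out on most of the product of simplices.

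\begin{proof}
A packing gives an inclusion, because a sum of maxima of $r$ and $r'$ terms is a maximum of $rr'$ terms.
Conversely, assume that the inclusion holds and $\Y\not\preceq\Z$.
Lowering some $r_j\geq3$ by one, or deleting a binary unit, preserves the inclusion.
We may thus assume that any such step produces a layer that packs into $\Z$.
The sizes in such a layer sum to at most $S$, so $R\le S+2\le2S$ and $m\le S$.

Let $L=C_1S^6$, with $C_1$ an even integer, and put $k=\lceil\log_2(|\Z|(2L)^{R+1})\rceil$ and $\beta=3k/L$.
Since $|\Z|\le2^S$, we have $k=O(S\log L)$.
For a sufficiently large absolute constant $C_1$,
\begin{equation}\label{eq:L}
SR^2(m+1)\beta<1,\qquad\text{and in particular}\qquad 4k<L,\quad (m+1)k<L .
\end{equation}
Take $C=2C_1$.
Then $\X$ contains a cube $\{0,1\}^{RL}$, obtained by restricting $RL$ units to two states and fixing the others.
Divide its coordinates into blocks of length $L$, indexed by the pairs $(j,h)$ with $j\in[m]$ and $h\in[r_j]$.
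Let $N_{j,h}(x)$ count the ones in block $(j,h)$, and put $a_y=\sum_jN_{j,y_j}$ for $y\in\Y$.
The function $f=\max_ya_y=\sum_j\max_hN_{j,h}$ extends to an element of $\T_{\X,\Y}$.
By assumption there are affine functions $b_{i,h}$ such that, on the cube,
\[
f=\max_{z\in\Z}b_z,\qquad\text{where } b_z=\sum_ib_{i,z_i}.
\]

\emph{Contact faces.}
If $a_y-b_z$ has minimum zero on the cube, then its zero set is a face, which we call a \emph{contact face} of $y$.
Each $y$ has at most $|\Z|$ contact faces.
Let $x^*$ be uniformly distributed on the vertices with $L/2$ ones in every block.
Call $y$ \emph{good} if $x^*$ lies in a contact face of $y$ of codimension at most $k$.

Fix $y$, and obtain $x$ from $x^*$ by changing a random zero to a one in each block $(j,y_j)$.
Then $f=a_y$ at $x$ and at all its neighbors.
If $b_z(x)=f(x)$, the affine function $a_y-b_z$ vanishes at $x$ and is non-negative at the neighbors of $x$, hence on the whole cube.
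So $x$ lies in a contact face of $y$.
The point $x$ is uniform on a set of density at least $(2L)^{-R}$.
It therefore lies in a contact face of $y$ of codimension greater than $k$ with probability at most $|\Z|2^{-k}(2L)^R\le1/(2L)$.
Given $x$, each coordinate of $x^*$ differs from that of $x$ with probability at most $2/L$.
Thus $y$ fails to be good with probability at most $1/(2L)+2k/L\le\beta$.

Fix $x^*$ for which all but a fraction $\beta$ of the states $y$ are good.
For each good $y$, fix a contact face $F_y\ni x^*$ of codimension at most $k$, and a state $z(y)$ that defines it.

\smallskip
\emph{Edges.}
Let $y,y'$ be good states that differ only in position $j$.
Call a coordinate \emph{free} if neither $F_y$ nor $F_{y'}$ fixes it.
By eq.~\eqref{eq:L}, every block of $x^*$ has a free zero and a free one.
At a point of $F_y\cap F_{y'}$ where $f=a_y=a_{y'}$, both $z(y)$ and $z(y')$ maximize $b_z$, and so they maximize each of its summands.
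Consequently, the functions
\[
\Delta_i=b_{i,z_i(y)}-b_{i,z_i(y')},\qquad i\in[l],
\]
vanish at every such point.
These points include $x^*$ and the results of applying any one of the following changes to free coordinates of $x^*$:
\begin{itemize}
\item exchanging a zero and a one within a block;
\item removing a one from a block that occurs in neither $a_y$ nor $a_{y'}$;
\item adding a one to a block that occurs in both $a_y$ and $a_{y'}$;
\item adding a one to each of the blocks $(j,y_j)$ and $(j,y'_j)$.
\end{itemize}
The first change shows that the free coefficients of $\Delta_i$ are constant within each block.
The others show that they equal the corresponding coefficients of $\lambda_i(y,y')(a_y-a_{y'})$, for some number $\lambda_i(y,y')=\lambda_i(y',y)$.
Since $\sum_i\Delta_i=a_y-a_{y'}$ on $F_y\cap F_{y'}$, we have $\sum_i\lambda_i(y,y')=1$.

\smallskip
\emph{Triangles and squares.}
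Consider a cycle of three or four good states in the Hamming graph on $\Y$.
The functions $\Delta_i$ of its edges sum to zero, and each block has a coordinate that is free for all these edges.
Hence $\sum\lambda_i(y,y')(a_y-a_{y'})=0$ along the cycle.
It follows that $\lambda_i$ agrees on the three edges of a triangle, and on opposite edges of a square in which two positions vary.

Call $y$ \emph{regular} if it is good and all its neighbors are good.
At most a fraction $R\beta$ of the states are not regular.
For regular $y$, the triangle relation shows that $\lambda_i$ has one value $\lambda_{ij}(y)$ on all edges of the line through $y$ in direction $j$.
The square relation shows that neighboring regular states have the same matrix $(\lambda_{ij}(y))_{i,j}$.
Two independent uniform states of $\Y$ are joined, by changing one position at a time, through a sequence of $m+1$ uniformly distributed states.
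All of these are regular with probability at least $1-(m+1)R\beta$.
So there is a matrix $(\lambda_{ij})$, with $\sum_i\lambda_{ij}=1$ for all $j$, such that all but a fraction $(m+1)R\beta$ of the states are regular and have this matrix.
Call these states \emph{typical}.

\smallskip
\emph{Counting states.}
Assign each $j$ to some $i$ with $\lambda_{ij}\ne0$.
This is not a packing, so there is an $i$ and a minimal set $J$ of indices assigned to $i$ with $\prod_{j\in J}r_j>s_i$.
By minimality, $\prod_{j\in J}r_j\le SR$.
Partition $\Y$ into fibers by fixing the positions outside of $J$.
By eq.~\eqref{eq:L}, some fiber consists of typical states.
Let $y\ne y'$ lie in this fiber, and sum the functions $\Delta_i$ along a shortest path between them.
Outside of at most $(m+1)k<L$ coordinates, $b_{i,z_i(y)}-b_{i,z_i(y')}$ has the same coefficients as
\[
\sum_{j\in J}\lambda_{ij}\,(N_{j,y_j}-N_{j,y'_j}).
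\]
These are non-zero on an entire block, and so $z_i(y)\ne z_i(y')$.
Thus the fiber injects into $[s_i]$, contradicting the choice of $J$.
\end{proof}

In particular, a failure of inclusion cannot be repaired by tolerating a bounded relative error.

\begin{corollary}
Let $n\ge CS^7$ and $\Y\not\preceq\Z$.
For every $M$ there is a $p\in\RBM_{\X,\Y}$ such that every $q\in\RBM_{\X,\Z}$ satisfies $\max_x|\log(p(x)/q(x))|>M$.
\end{corollary}
\begin{proof}
The set $\T_{\X,\Z}$ is a finite union of polyhedral cones and is invariant under adding constants.
By Theorem~\ref{thm:tropical}, some $f=\sum_j\max_ha_{j,h}$ in $\T_{\X,\Y}$ has distance $\delta>0$ from it in the maximum norm.
For $\tau>0$, let $p$ be proportional to $\prod_j\sum_h\exp(\tau a_{j,h})$.
Up to an additive constant, $\log p$ is within $\log|\Y|$ of $\tau f$.
Likewise, $\log q$ is within $\log|\Z|$ of $\T_{\X,\Z}$.
Hence the error is at least $\tau\delta-\log(|\Y||\Z|)$, which is unbounded in $\tau$.
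\end{proof}

\section{Discussion}

We have described the inclusion order of discrete RBMs with large visible layers.
The order depends only on the two lists of hidden state counts, and it is the same for the statistical, the algebraic, and the tropical models.
Parameter counts and numbers of joint hidden states give necessary conditions for inclusion, but these are far from sufficient.
In particular, every way of dividing a fixed parameter budget among hidden units yields distributions that no other division can approximate arbitrarily well.

Our results concern approximation to arbitrary accuracy and, in the tropical case, bounded relative error.
They give no useful estimate of the Kullback-Leibler divergence between two models, and a fixed tolerance in that divergence may permit many more substitutions.
We have also not determined the exact size at which the exceptional inclusions disappear.
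The square in Theorem~\ref{thm:main} arises from adjoining about $S$ columns with $S$ parameters each, and we made no effort to optimize the exponent in Theorem~\ref{thm:tropical}.
Several questions remain.
Does a width linear in $d_\Z$ suffice for two visible units?
How many binary visible units are needed?
Does the tropical classification hold for two visible units with many states?

\end{document}
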